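# A problem-independent count of Newton steps for safeguarded kernel-based interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Newton steps a large-update kernel-based interior-point method (IPM) for linear optimization (LO) spends per barrier update. We treat a class of kernel functions (KFs) with quadratic growth, a threshold proportional to the dimension $n$, and a safeguarded fraction-to-the-boundary step, under a scalar no-overshoot condition. On every strictly feasible problem, degenerate or not, the ratio of Newton steps $N$ to updates $K$ tends to a number $\rho$, given by the rotation number of an explicit scalar map. This number does not depend on $n$, on the data, or on the singularity of the KF.

For the exponential-hyperbolic KF and almost every threshold satisfying the condition, we prove $|N-\rho K|=O(Sn^{3/2}\log^3 n)$. Here $S$ is the number of segments of any polygonal path that achieves the same gap reduction inside a wide neighborhood of the central path. For the step without safeguard, the same limit holds on nondegenerate problems, under a second scalar condition and provided the inner loops terminate. With commonly used parameters, $\rho=5/4$ for the logarithmic KF and $1<\rho<1.001$ for the exponential-hyperbolic KF.

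## 1. Introduction

Kernel-based IPMs originate with Peng, Roos and Terlaky [10] and Bai, El Ghami and Roos [2]. Their worst-case bounds are governed by the growth of the KF near zero, and suitable KFs give $O(\sqrt n\log n\log\frac n\epsilon)$ iterations for large updates. The paper [4] introduced the KF

$$\psi_H(t)=\frac{t^2-1}{2}+\sinh^2(1)\left(e^{\coth t-\coth 1}-1\right)\tag{1}$$

and proved the bound $O(\sqrt n\log^2 n\log\frac n\epsilon)$. Its experiments show three things that such bounds do not explain. The counts hardly grow with $n$, different KFs often tie exactly, and $\psi_H$ can beat KFs with better bounds.

This raises the question of what determines the actual cost of a KF. We answer it for high accuracy. Let $N$ be the number of Newton steps and $K$ the number of barrier updates. We use the step implemented in [4], with a safeguard that preserves the worst-case bound. For admissible KFs and parameters satisfying condition (A) below, Theorem 4.7 shows that $N/K$ has the same limit $\rho$ on all problems. For $\psi_H$ and almost every threshold satisfying (A), it gives the two-sided estimate

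$$N=\rho K+O\!\left(Sn^{3/2}\log^3 n\right).$$

One may take for $S$ the number of steps of any method that moves along segments in a wide neighborhood. One may also always take $S\le 2^n+1$, so the error is bounded independently of the data and of $\epsilon$.

The number $\rho$ depends only on the KF to the right of $1$. It is close to its lower bound when the derivative of the barrier term decays quickly, as it does for (1). To our knowledge, earlier bounds for large-update kernel methods are one-sided and multiply $\log(1/\epsilon)$ by at least $\sqrt n$.

The closest earlier work concerns other algorithms.

- Zhang, Tapia and Dennis [13] analyzed the fast local convergence of the classical Newton direction.
- Vavasis and Ye [12] and Dadush et al. [3] obtained bounds independent of $\epsilon$ by using layered least squares steps.
- Monteiro and Tsuchiya [9] bounded the iterations of a predictor-corrector method by a doubly logarithmic accuracy term plus a term depending on the constraint matrix.
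- Allamigeon et al. [1] designed a method that competes with every polygonal path in the wide neighborhood. Section 4.3 adapts their ideas of polarized segments, singular values and the max central path.

We do not improve the bounds for those algorithms. Our contribution is the exact leading term for the kernel algorithm. Rotation numbers of discontinuous interval maps are classical [5, 6], and we prove the facts we need about them.

Section 2 describes the algorithm, and Section 3 studies the scalar map attached to a KF. Section 4 contains the main results. Section 5 compares them with the experiments of [4], and Section 6 concludes.

Products, quotients and functions of vectors are taken componentwise. We write $\mathbf e$ for the all-one vector and $\|\cdot\|$ for the Euclidean or spectral norm. For $w>0$, we put $\bar w=\frac1n\sum w_i$ and $\langle p,r\rangle_w=\sum w_ip_ir_i$, with norm $\|\cdot\|_w$. A subscript $+$ marks a quantity after a step.

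## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $n\ge2$, and consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Both problems are assumed strictly feasible. The gap $x^Ts$ is affine on feasible pairs, and any two feasible pairs satisfy

$$x^Ts'+x'^Ts=x^Ts+x'^Ts'.\tag{2}$$

**Definition 2.1.** A function $\psi\in C^3(0,\infty)$ with $\psi(1)=\psi'(1)=0$ is an *admissible KF* if, with $\varphi(t)=t-\psi'(t)$,

$$\varphi>0,\qquad \varphi'\le0,\qquad t\psi''+\psi'>0,\qquad \psi'''<0 .$$

The logarithmic KF $\psi_c$, for which $\varphi=1/t$, is admissible. So are the KFs with $\varphi=t^{-p}$, $\varphi=t^{-2}e^{p(1/t-1)}$ and $\varphi=e^{p(1/t-1)}$, for $p\ge1$. For $\psi_H$ we have

$$\varphi(t)=\frac{\sinh^2 1}{\sinh^2t}\,e^{\coth t-\coth1},$$

and the last two conditions are proved in [4, Lemma 3.6]. Every admissible KF has $\psi''\ge1$, and hence $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.

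For a strictly feasible pair and $\mu>0$, put

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad \Psi=\sum_i\psi(v_i),\qquad \sigma=\tfrac12\|\psi'(v)\|.$$

Let $D=\operatorname{diag}\sqrt{x/s}$, and let $P$ be the orthogonal projector onto $\ker(AD)$. The search direction is given by

$$d_x=\frac{v\Delta x}{x}=-P\psi'(v),\qquad d_s=\frac{v\Delta s}{s}=-(I-P)\psi'(v).\tag{3}$$

Two step sizes are in common use. The *default step* is $\bar\alpha=1/\psi''(t_0)$, where $\psi'(t_0)=-4\sigma$. The *practical step* is

$$\alpha_p=\beta\min\{1,\alpha_{\max}\},$$

where $0<\beta<1$ and $\alpha_{\max}$ is the step to the boundary. This is the rule of [4, Section 5], because $\Delta x^T\Delta s=0$ prevents all components of the direction from being negative.

We measure centrality by the centering part of the Tanabe–Todd–Ye potential [11]:

$$V=\sum_i(u_i-1-\log u_i)=-\sum_i\log u_i,\qquad u=w/\bar w.$$

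An update of $\mu$ leaves $V$ unchanged. Given a small constant $\eta>0$, we accept the practical step if it yields

$$\Psi_+\le\Psi-\eta\bar\alpha\sigma^2\qquad\text{and}\qquad V_+\le\max\{\eta,(1-\eta)V\}.\tag{4}$$

**Algorithm: safeguarded kernel-based IPM**

```
Input: θ, β in (0,1); τ = τ0·n with τ0 > 0; η in (0,1/4]; ε in (0,n);
       a strictly feasible point with Ψ ≤ τ for μ = 1.
while nμ > ε do                       (outer iteration)
    μ := (1 − θ)μ
    while Ψ > τ do                    (Newton step)
        compute the direction (3)
        if the practical step satisfies (4), take it
        otherwise take η times the default step
```

With $R=1/(1-\theta)$, the number of updates is $K=\lceil\log(n/\epsilon)/\log R\rceil$.

From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\psi,\theta,\beta,\tau_0$, unless stated otherwise. In particular, they do not depend on $n$ or on the data.

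## 3. The scalar map of a kernel function and its properties

For an admissible KF, define

$$G(w)=\sqrt w\,\varphi(\sqrt w),\qquad q(w)=\frac{G(w)}w,\qquad F(w)=(1-\beta)w+\beta G(w).$$

Then $q>0$, $q'<0$ and $q(1)=1$. Since $t\psi'(t)$ is increasing,

$$G(w)-w\ \text{ is decreasing.}\tag{5}$$

In particular, $G$ is bounded below by a positive constant near $0$, and $\psi(0+)=\infty$.

The function $\psi(\sqrt w)$ has derivative $(1-q)/2$, so it is strictly convex. It equals $\tau_0$ at exactly two points $a_0<1<a$. By Jensen's inequality,

$$\Psi\le\tau\ \Longrightarrow\ a_0\le\bar w\le a.\tag{6}$$

We assume throughout the no-overshoot condition

$$F'>0\ \text{ on }[a,\infty),\qquad F(a)>a_0.\tag{A}$$

It holds for every admissible KF when $\tau_0$ is large. Indeed, $\varphi$ is positive, decreasing and convex, so $F'(w)\to1-\beta$, and $F(a)\ge(1-\beta)a$. Section 5 verifies (A) for $\psi_c$ and $\psi_H$ with the parameters of [4].

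The scalar map is

$$T(w)=\begin{cases}Rw,& w\le a\quad\text{(an update)},\\ F(w),& w>a\quad\text{(a Newton move)}.\end{cases}$$

For $w\ge a$ we have $a_0<F(w)<w$, and hence $\psi(\sqrt{F(w)})<\psi(\sqrt w)$. We may therefore fix $a'\in(1,a)$ such that

$$F(a')>a_0,\qquad F'(w)>0\ \text{ and }\ \psi(\sqrt{F(w)})<\psi(\sqrt w)\quad\text{for }w\ge a'.\tag{7}$$

We also need perturbations of $T$. A *system* $(f,a_*)$ consists of a threshold $a_*>0$ and a continuous, strictly increasing function $f$ on $(0,\infty)$. We require $f(w)/w$ to be nonincreasing, with values in a compact subset of $(0,1)$. The system sends $w$ to $Rw$ if $w\le a_*$, and to $f(w)$ otherwise. The interval $J=(f(a_*),Ra_*]$ is invariant, and every orbit enters it.

The map $T$ is the system $(\tilde F,a)$, where $\tilde F=F$ on $[a',\infty)$ and $\tilde F(w)=wF(a')/a'$ below $a'$.

**Lemma 3.1.** Let $(w_j)$ be an orbit of $(f,a_*)$. Let $(w_j')$ be a positive sequence whose moves are labeled as updates, with $w'_{j+1}=Rw_j'$, or as Newton moves. Let $N_j$ and $N_j'$ count the Newton moves among the first $j$ moves of the two sequences.

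(i) If $w_0'\le w_0$, and every Newton move has $w_j'>a_*$ and $w'_{j+1}\le f(w_j')$, then $N_j'\le N_j$ for all $j$.

(ii) If $w_0'\ge w_0$, every update has $w'_j\le a_*$, and every Newton move has $w'_{j+1}\ge f(w'_j)$, then $N_j'\ge N_j$ for all $j$.

*Proof.* We prove (i) by induction. Suppose $N_i'\le N_i$ for $i\le j$. Only the case $N_j'=N_j$ needs an argument. In that case, the word formed by the first $j$ moves of the orbit arises from the primed word by exchanges that move a Newton move in front of an adjacent update.

Both maps are increasing and $f(Rw)\le Rf(w)$, so no such exchange decreases the composite map. Hence $w_j'\le w_j$. If the primed sequence now makes a Newton move, so does the orbit. Reversing the inequalities proves (ii). ∎

**Lemma 3.2.** Let $N_j(w)$ be the count for the orbit starting at $w$. There is $\nu\in(0,1)$ such that, for all $w,w'\in J$ and all $j$,

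$$|N_j(w)-N_j(w')|\le1,\qquad |N_j(w)-\nu j|\le1.$$

*Proof.* By Lemma 3.1, $N_j$ is nondecreasing in the starting point. Given $w\in J$, choose $\hat w>a_*$ with $f(\hat w)\le w$. Then

$$N_j(Ra_*)=N_{j+1}(a_*)\le N_{j+1}(\hat w)\le1+N_j(w),$$

which proves the first inequality.

The sequence $\max_JN_j$ is subadditive and $\min_JN_j$ is superadditive. They therefore have a common growth rate $\nu$, with $\min_JN_j\le\nu j\le\max_JN_j$. Runs of either move have bounded length in $J$, so $0<\nu<1$. ∎

The number $\nu$ is the rotation number. For the map $T$ we put

$$\rho=\frac{\nu}{1-\nu},$$

the mean number of Newton moves per update. It depends on $\psi$ only through its restriction to $[1,\sqrt{Ra}]$.

A Newton move lowers $\log w$ by $\ell(w)=-\log(1-\beta+\beta q(w))$, which is increasing in $w$. Since $\log w$ is bounded on $J$,

$$\frac{\log(1-\theta)}{\log(1-\beta)}<\frac{\log R}{\ell(Ra)}\le\rho\le\frac{\log R}{\ell(a)}.\tag{8}$$

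We call $T$ *locked* if it has a periodic orbit that avoids $a$.

For $z>1$, a *$z$-orbit* is a sequence starting in $[a_0,a]$ with two kinds of moves. Updates $w\mapsto Rw$ occur only at $w\le a$. Newton moves occur only at $w>a/z$ and end in $[F(w)/z,\,zF(w)]$.

**Lemma 3.3.** For every $\delta>0$ there are $z>1$ and $C_\delta$ such that every $z$-orbit with $k$ updates and $N$ Newton moves satisfies

$$|N-\rho k|\le\delta k+C_\delta.$$

If $T$ is locked, this also holds for $\delta=0$.

*Proof.* For $z$ near $1$, let $\nu^+$ and $\nu^-$ be the rotation numbers of $(z\tilde F,a/z)$ and $(\tilde F/z,a)$. Orbits from $[a_0,a]$ enter the invariant intervals of these systems after boundedly many moves. Lemmas 3.1 and 3.2 give

$$\nu^-(N+k)-C\le N\le\nu^+(N+k)+C.$$

It suffices to show that $\nu^\pm\to\nu$ as $z\downarrow1$, with equality for $z$ near $1$ when $T$ is locked.

Fix $j$, and choose an interior point of $J$ whose orbit under $T$ avoids $a$ during the first $j$ moves. Only finitely many points are excluded. For $z$ near $1$, both perturbed systems make the same first $j$ moves from this point. Thus $|\nu^\pm-\nu|\le2/j$.

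In the variable $\log w$, an update is a translation and a Newton move has derivative $wF'(w)/F(w)\in(0,1)$. If a periodic orbit avoids $a$, its period map therefore sends a small closed interval into the interior of that interval, with a fixed sequence of moves. This persists for $z$ near $1$, and so $\nu^\pm=\nu$. ∎

**Lemma 3.4.** For fixed $\psi,\theta,\beta$, the map $T$ is locked for almost every $\tau_0$ satisfying (A).

*Proof.* The map $\tau_0\mapsto a$ is a diffeomorphism. Let $a$ range over a compact interval $[a_1,a_2]\subset(1,\infty)$ with $F'>0$ on $[a_1,\infty)$, and work in the variable $\log w$. On $[\log a_1,\log(2Ra_2)]$ the Newton move has a Lipschitz constant $L<1$. Extend it to $\mathbb R$ with the same constant. Every word $W$ of moves then defines a map of $\mathbb R$ that is independent of $a$.

By Lemma 3.2, the words of orbits in $J$ are *balanced*: two factors of equal length differ by at most one in their number of Newton moves. There are at most $1+j^3$ balanced binary words of length $j$ [7, 8]. Each word that occurs has at least $cj-C$ Newton moves. Hence $\log T^j(J)$ lies within $CL^{cj}$ of the set of points $W(0)$, with $W$ balanced of length $j$. Here $c$ and $C$ may depend on $a_1,a_2$.

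Suppose that $a\notin\overline{T^j(J)}$ for some $j$. Then some orbit stays at distance at least $d>0$ from $\log a$, and we may take $d$ small. This orbit contains two points at distance at most $(1-L)d/2$ with a Newton move between them. The intervening moves send the closed interval of radius $d/2$ around the first point into itself, without meeting $\log a$. A fixed point shows that $T$ is locked.

Thus, for every $j$, the values of $\log a$ for which $T$ is not locked are covered by $1+j^3$ intervals of length $CL^{cj}$. They form a null set. ∎

## 4. Analysis of the algorithm

We show that, outside a controlled number of outer iterations, the coordinates of $w$ are nearly equal and their mean follows a $z$-orbit.

### 4.1. Growth and decrease of the barrier function

The first lemma is the standard analysis of [2]. We include its short proof.

**Lemma 4.1.** For $0<\alpha\le\bar\alpha$ we have $\Psi_+\le\Psi-\alpha\sigma^2$. Moreover,

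$$\bar\alpha\le1,\qquad \bar\alpha\sigma^2\le\Psi,\qquad \bar\alpha\,|\Delta x_i|/x_i\le\tfrac12,\qquad \bar\alpha\,|\Delta s_i|/s_i\le\tfrac12 .$$

*Proof.* Since $\psi'(v_{\min})\ge-2\sigma$ and $\psi''$ decreases, $2\sigma\le\psi''(t_0)(v_{\min}-t_0)$. Hence all coordinates of $v+\alpha d_x$ and $v+\alpha d_s$ are at least $t_0$.

Because $t\psi'$ increases, $\Psi_+\le\frac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)$. As a function of $\alpha$, the right side has derivative $-2\sigma^2$ at $0$ and second derivative at most $2\sigma^2/\bar\alpha$. This gives the decrease. The other claims follow from $\psi''\ge1$, $\Psi_+\ge0$ and $t_0\psi''(t_0)>4\sigma$. ∎

Put $\tau_1=R(1+2\tau_0)$. By compactness, the following quantities are finite:

$$\Gamma_n=\max_{\Psi\le\tau_1n}\max\{n,\ \sigma,\ 1/w_{\min}\},\qquad U_n=1+\max_{\tau\le\Psi\le\tau_1n}\frac{\tau_1n}{\bar\alpha\sigma^2}.$$

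They depend on $n$ but not on the data.

**Lemma 4.2.** All iterates satisfy $\Psi\le\tau_1n$ and $c\le\bar w\le C$. Each outer iteration has at most $U_n/\eta$ Newton steps. For $\psi_H$,

$$\log\Gamma_n=O(\log n),\qquad U_n=O(\sqrt n\log^2n).$$

*Proof.* If $\sqrt R\,t\le1$, then $\psi(\sqrt R\,t)\le\psi(t)$. Otherwise $\psi(\sqrt R\,t)\le Rt^2/2\le R(1+2\psi(t))$. Thus $\Psi\le\tau_1n$ after an update. Every Newton step lowers $\Psi$ by at least $\eta\bar\alpha\sigma^2$, which bounds the number of steps.

The inequality $t^2\le2+4\psi(t)$ bounds $\bar w$ from above. At least half of the indices have $\psi(v_i)\le2\tau_1$, which bounds $\bar w$ from below.

For $\psi_H$, the inequality $\psi(v_i)\le\tau_1n$ gives $v_i=O(\sqrt n)$ and $e^{\coth v_i}=O(n)$. Hence $1/v_i=O(\log n)$ and $\varphi(v_i)=O(n\log^2n)$, so $\log\Gamma_n=O(\log n)$.

As in [4], we have $\psi''\le1+3\varphi\coth^2$ and $e^{\coth t_0-\coth1}\le\varphi(t_0)\le1+4\sigma$. Therefore $1/\bar\alpha\le C(1+\sigma)\log^2n$. Since $\sigma^2\ge\Psi/2\ge\tau_0n/2$, the bound on $U_n$ follows. ∎

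In particular, the safeguarded algorithm retains the worst-case bound of [4].

### 4.2. Decrease of the centrality measure during a Newton step

At a given iterate, write

$$q_i=q(w_i),\qquad \bar q=\frac{\sum w_iq_i}{\sum w_i},\qquad \omega=1-\bar q,\qquad h_i=q_i-\bar q.$$

By (3), $\Delta x_i/x_i+\Delta s_i/s_i=q_i-1=h_i-\omega$. Also,

$$\langle h,\mathbf e\rangle_w=0,\qquad 4\sigma^2=\|h\|_w^2+\omega^2n\bar w.\tag{9}$$

For a set $B$ of indices, define

$$p_i=\begin{cases}\Delta x_i/x_i,& i\in B,\\ \Delta s_i/s_i,& i\notin B,\end{cases}\qquad r=h-p.$$

The two relative changes in coordinate $i$ are then $p_i$ and $r_i-\omega$. A step of size $\alpha$ gives, with $\lambda=1-\alpha\omega$,

$$\bar w_+=\lambda\bar w,\qquad u_+=u\,(\mathbf e+\alpha p)\left(\mathbf e+\tfrac{\alpha}{\lambda}r\right).\tag{10}$$

We call the iterate *$\kappa$-split* if $(1+|\omega|)\,|\langle p,\mathbf e\rangle_w|\le\kappa$ for some $B$. The relation $d_x^Td_s=0$ reads $\langle p,r\rangle_w=\omega\langle p,\mathbf e\rangle_w$. Hence a $\kappa$-split iterate satisfies

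$$|\langle r,\mathbf e\rangle_w|\le\kappa,\qquad|\langle p,r\rangle_w|\le\kappa,\qquad\|p\|_w^2+\|r\|_w^2\le\|h\|_w^2+2\kappa.\tag{11}$$

**Lemma 4.3.** If $\eta$ is sufficiently small, then at every $\kappa$-split iterate the step $\alpha=\eta\bar\alpha$ gives

$$V_+\le(1-c\alpha)V+C\alpha\Gamma_n\kappa .$$

*Proof.* Put

$$H=\sum_ih_i=\sum_i(1-u_i)\big(q_i-q(\bar w)\big).$$

Every term of the last sum is nonnegative. We claim that

$$V\le\sum_i\frac{(1-u_i)^2}{u_i}\le CH,\qquad\|h\|_w^2\le\sum_iw_i\big(q_i-q(\bar w)\big)^2\le C\,G(w_{\min})H.\tag{12}$$

The first inequality follows from $-\log u\le1/u-1$. The third holds because $\bar q$ is the weighted mean. We check the other two term by term. Recall that $\bar w$ lies in a fixed compact interval, and that $G\ge c$ on $(0,\bar w]$ by (5).

- If $\frac12\le u_i\le2$, then $|q_i-q(\bar w)|=\Theta(|1-u_i|)$.
- If $u_i>2$, then $q(\bar w)-q_i=\Theta(1)$, and the $i$th terms of $H$ and of both sums in (12) are $\Theta(w_i)$.
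- If $u_i<\frac12$, the $i$th term of $H$ is $\Theta(q_i)$. Here $1/u_i\le Cq_i$, and (5) gives $w_iq_i\le G(w_{\min})+w_i\le CG(w_{\min})$.

This proves (12).

By Lemma 4.1, $\alpha|p_i|\le\eta/2$, $\alpha|\omega|\le\eta$, $\alpha|r_i|\le3\eta/2$ and $\alpha q_i\le2\eta$. The same lemma and (9) give $\alpha\omega^2\le C$, so $|\alpha/\lambda-\alpha|\le C\alpha^{3/2}$. Use (10) and the inequality $-\log(1+t)\le-t+t^2$, valid for $|t|\le\frac12$, to obtain

$$V_+-V\le-\alpha H+C\alpha^{3/2}\Big|\sum_ir_i\Big|+\frac{C\alpha^2}{w_{\min}}\big(\|p\|_w^2+\|r\|_w^2\big).$$

By (11), (12) and the Cauchy–Schwarz inequality,

$$\Big|\sum_ir_i\Big|\le\Big|\sum_i(1-u_i)r_i\Big|+C\kappa\le C\sqrt H\,\|r\|_w+C\kappa.$$

The middle term is therefore at most $\alpha H/4+C\alpha^2\|r\|_w^2+C\alpha\kappa$. Since $w_{\min}\le C$, a second use of (11) and (12) gives

$$V_+-V\le-\tfrac34\alpha H+C\alpha^2q(w_{\min})H+C\alpha\Gamma_n\kappa.$$

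Finally, $\alpha q(w_{\min})\le2\eta$ and $H\ge cV$. ∎

**Lemma 4.4.** There is a constant $V_0>0$ with the following property. If an iterate is $\kappa$-split, $\bar w\ge a'$ and $V,\kappa\le V_0$, then $\alpha_p=\beta$, and this step gives

$$|\bar w_+-F(\bar w)|\le CV,\qquad V_+\le(1-c)V+C\kappa,\qquad\Psi_+\le\Psi-cn.$$

*Proof.* Put $Y=\|u-\mathbf e\|$, so that $V=Y^2/2+O(Y^3)$. Let $\zeta=-\bar wq'(\bar w)$, which lies in $[c,C]$. Taylor expansion and $\sum(u_i-1)=0$ give

$$\bar q=q(\bar w)+O(Y^2/n),\qquad h=-\zeta(u-\mathbf e)+O(Y^2).$$

Vector errors are measured in the Euclidean norm. By (11), $\|p\|+\|r\|=O(Y+\sqrt\kappa)$.

Since $\bar q\ge c$, both $p_i$ and $r_i-\omega=-1+\bar q+r_i$ exceed $-1$ when $V_0$ is small. Thus $\alpha_p=\beta$. Moreover, $\lambda=\lambda_0+O(Y^2)$ with $\lambda_0=F(\bar w)/\bar w\in(1-\beta,1)$. This proves the first estimate.

Substituting $u-\mathbf e=-(p+r)/\zeta+O(Y^2)$ in (10), we find

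$$u_+-\mathbf e=-\frac1\zeta\left[(1-\beta\zeta)p+\Big(1-\frac{\beta\zeta}{\lambda_0}\Big)r\right]+O(Y^2+\kappa).$$

Because $F'(\bar w)=\lambda_0-\beta\zeta>0$, both coefficients in the bracket lie in $(0,1-\beta\zeta]$. By (11), $p^Tr=O(\kappa+Y^3)$. Consequently,

$$\|u_+-\mathbf e\|^2\le(1-\beta\zeta)^2Y^2+O(Y^3+\kappa),$$

which gives the second estimate for small $V_0$.

Finally, $w_i=\bar w+O(Y)$ and $w_{+,i}=F(\bar w)+O(Y+\sqrt\kappa)$ for every $i$. The third estimate follows from (7) and compactness. ∎

### 4.3. The number of outer iterations that are not split

Let $0<\gamma\le1$. A *$\gamma$-path* is a polygonal path of feasible pairs along which

$$x_is_i\ge\gamma\,x^Ts/n\quad\text{for all }i,$$

and which starts with gap at least $n$ and ends with gap at most $\epsilon$. The algorithm does not need to know this path.

**Lemma 4.5.** Suppose there is a $\gamma$-path with $S$ segments, and let $0<\kappa\le1$. The indices of the outer iterations that contain an iterate which is not $\kappa$-split are covered by $O(nS)$ intervals, each with $O(\log\frac{\Gamma_n}{\gamma\kappa})$ elements.

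*Proof.* Put $\Lambda=\Gamma_n/\gamma\ge2$. Write $X\approx X'$ if $\Lambda^{-C}X'\le X\le\Lambda^CX'$. Let $M=\Lambda^{C_*}/\kappa$, where $C_*$ is a sufficiently large constant.

Discard the last outer iteration. In every other one, $\epsilon<n\mu<n$. Hence $g''\le n\mu\le g'$ for some segment with endpoints $(x',s')$ and $(x'',s'')$ and gaps $g'>g''$. Fix such a segment.

Discard the values of $\mu$ for which $n\mu$ is within a factor $M$ of $g'$ or $g''$. These make up at most two intervals of $O(\log M)$ indices. If any value remains, then $g''<g'/M^2$, and the gap $g=n\mu\bar w$ of a remaining iterate lies in $[g'',g']$.

*The partition.* Consider the point of the segment with weight $t=\gamma/(4n)$ on $(x',s')$. The neighborhood condition gives

$$4t^2g'\le t^2g'+t(x_i's_i''+x_i''s_i')+g''.$$

Hence $x_i's_i''+x_i''s_i'\ge2tg'$. Let $B=\{i:x_i''s_i'\ge tg'\}$, and let $E$ be the coordinate projector onto $B$.

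For a remaining iterate and $i\in B$, identity (2) gives $x_is_i'\le2g'$ and $x_i''s_i\le2g$. Thus $x_i\approx x_i''$. By symmetry, $s_i\approx s_i''$ for $i\notin B$. Using $x_i''s_i''\le g''\le n\mu/M$, we obtain

$$\begin{aligned}D_{ii}&\approx x_i''/\sqrt\mu,& s_i''/s_i&\le\Lambda^C/M&&(i\in B),\\ D_{ii}&\approx\sqrt\mu/s_i'',& x_i''/x_i&\le\Lambda^C/M&&(i\notin B).\end{aligned}\tag{13}$$

*The projectors nearly commute.* Write the eigenvalues of $PEP$ on $\ker(AD)$ as $1/(1+t_j)$, with $t_j\in[0,\infty]$ in increasing order. By the Courant–Fischer theorem, the $t_j$ are the min-max values of

$$\|(I-E)D^{-1}\xi\|^2\,/\,\|ED^{-1}\xi\|^2,\qquad 0\ne\xi\in\ker A.$$

Let $t_j^0$ be the corresponding values for the fixed diagonal matrix with entries $x_i''$ on $B$ and $1/s_i''$ off $B$. By (13), $t_j\approx t_j^0/\mu^2$.

Discard the values of $\mu$ with $t_j^0/\mu^2\in[M^{-2},M^2]$ for some $j$. These make up at most $n$ intervals of $O(\log M)$ indices. For the others,

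$$\|PE-EP\|^2=\|PEP-(PEP)^2\|=\max_j\frac{t_j}{(1+t_j)^2}\le\frac{\Lambda^C}{M^2}.$$

An infinite $t_j$ contributes zero, and the bound is trivial if $P=0$.

*The iterate is split.* The vector $\xi=v-vs''/s=D(s-s'')/\sqrt\mu$ satisfies $P\xi=0$ and $\|\xi\|\le\Lambda^C$. By (13), $\|E(v-\xi)\|\le\Lambda^C/M$. The identity

$$PEv=PE(v-\xi)+(PE-EP)\xi$$

now gives $\|PEv\|\le\Lambda^C/M$. The same argument with $v-vx''/x$ gives $\|(I-P)(I-E)v\|\le\Lambda^C/M$. Hence

$$|\langle p,\mathbf e\rangle_w|=\big|(Ev)^Td_x+((I-E)v)^Td_s\big|\le4\sigma\Lambda^C/M.$$

Since $\sigma\le\Gamma_n$ and $|\omega|\le C\sigma$, the iterate is $\kappa$-split when $C_*$ is large. We have discarded at most $n+2$ intervals per segment. ∎

**Lemma 4.6** (after [1]). For $\gamma=1/(4n^2)$, there is a $\gamma$-path with at most $2^n+1$ segments that ends at gap $0$.

*Proof.* Let $X_i(g)$ and $Z_i(g)$ be the maxima of $x_i$ and $s_i$ over the primal and dual feasible points with objective error at most $g$. These maxima are finite by strict feasibility. As functions of $g$ they are piecewise affine, with breakpoints only at the objective errors of vertices. There are at most $2\binom nm\le2^n$ such values.

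The two maximizers form a feasible pair with gap at most $2g$, so $X_iZ_i\le2g$. The central point with gap $g$ has $x_i\le X_i$, $s_i\le Z_i$ and $x_is_i=g/n$. Therefore

$$X_iZ_i\ge g/n,\qquad x_i\ge X_i/(2n),\qquad s_i\ge Z_i/(2n).$$

Join the central points at $g=n$, at the breakpoints in $(0,n)$, and at the limit $g=0$. The last two inequalities persist along these segments, so $x_is_i\ge g/(4n^3)$. ∎

### 4.4. Iteration complexity

We can now prove the main result.

**Theorem 4.7.** Let $\psi$ be admissible and let (A) hold. There is $\eta_0>0$, depending only on $\psi,\theta,\beta,\tau_0$, such that the following holds for all $0<\eta\le\eta_0$ and $\delta>0$. For every problem, every permitted starting point, every $\epsilon\in(0,n)$ and every $\gamma$-path with $S$ segments, the safeguarded algorithm satisfies

$$|N-\rho K|\le\delta K+C'\,S\,n\,U_n\log(\Gamma_n/\gamma).\tag{14}$$

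The constant $C'$ depends only on $\psi,\theta,\beta,\tau_0,\eta,\delta$. Moreover:

(i) The last term of (14) also bounds the number of steps that are not practical steps of size $\beta$.

(ii) If $T$ is locked, and hence for almost every $\tau_0$ satisfying (A), one may take $\delta=0$.

(iii) For $\psi_H$, the last term is $O\big(Sn^{3/2}\log^2n\,\log(n/\gamma)\big)$.

*Proof.* Fix $a''$ with $a_0<a''<\min\{Ra_0,F(a')\}$. Choose $\eta_0\le\min\{V_0,1/4\}$ so small that Lemma 4.3 applies and the following hold whenever $V\le\eta_0$:

- If $\bar w\ge a''$, then every $w_i>a_0$. If $\bar w\le a'$, then every $w_i<a$.
- The step of Lemma 4.4 gives $\bar w_+\ge a''$ and lowers $\Psi$ by at least $\eta_0\tau_1n$.

For the rest of the proof, constants may also depend on $\eta$ and $\delta$. Take $z$ from Lemma 3.3, and put $\kappa=c_*/\Gamma_n$ with a sufficiently small constant $c_*$.

Remove the outer iterations covered in Lemma 4.5. The remaining ones form $O(nS)$ runs of consecutive indices, in which all iterates are $\kappa$-split. We follow one run through three phases.

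*Phase 1: $V$ falls below $\eta$.* By (4) and Lemma 4.3, every step, of either type, satisfies

$$V_+\le\max\{\eta,\ e^{-c\alpha}V\}.$$

By (10) and $\alpha\le\max\{\beta,\eta\}<1$, it also satisfies $\bar w_+\ge(1-\alpha)\bar w\ge e^{-C\alpha}\bar w$. In view of (6), the steps of $j$ consecutive outer iterations therefore obey

$$\sum\alpha\ge cj-C.\tag{15}$$

Initially $V\le n\log(C\Gamma_n)$. So after $O(\log\Gamma_n)$ outer iterations we have $V\le\eta$, and this persists to the end of the run.

*Phase 2: all practical steps are accepted.* After the next update, $\bar w\ge Ra_0>a''$. Suppose that $\bar w\ge a''$ and a Newton step is due. Then some $w_i>a$, so $\bar w>a'$ and Lemma 4.4 applies.

The practical step thus has size $\beta$. It lowers $\Psi$ by at least $\eta\tau_1n\ge\eta\bar\alpha\sigma^2$, and it gives $V_+\le(1-c)V+C\kappa\le\eta$. It is therefore accepted, and $\bar w_+\ge a''$. By induction, this holds for the rest of the run.

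By (15), $V$ falls below any prescribed positive constant after $O(1)$ further outer iterations, provided $c_*$ is small enough.

*Phase 3: the mean follows a $z$-orbit.* Start at the end of an outer iteration, where $\bar w\in[a_0,a]$. Updates occur only at $\bar w\le a$, by (6). Newton steps occur only when some $w_i>a$, and hence only at $\bar w>a/z$, since $V$ is small. Lemma 4.4 gives $\bar w_+\in[F(\bar w)/z,\,zF(\bar w)]$.

By Lemma 3.3, if this phase has $k$ updates, its number of Newton steps differs from $\rho k$ by at most $\delta k+C$.

In total, $O(nS\log(\Gamma_n/\gamma))$ outer iterations were removed or belong to Phase 1 or Phase 2. Each contributes at most $U_n/\eta+\rho$ to $|N-\rho K|$. This proves (14) and (i). Part (ii) follows from Lemmas 3.3 and 3.4, and part (iii) from Lemma 4.2. ∎

Lemma 4.6 turns this into a statement about all problems.

**Corollary 4.8.** Under the assumptions of Theorem 4.7, $N/K\to\rho$ as $\epsilon\to0$, uniformly over all problems with $n$ variables and all permitted starting points. If $T$ is locked, $|N-\rho K|$ is bounded by a number depending only on $n$, the KF and the parameters $\theta,\beta,\tau_0,\eta$.

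Structured problems admit much shorter paths. The algorithm of [3] goes from a central point to an optimal pair along $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ segments in a narrow neighborhood, where $\bar\chi_A^*$ is the scaling-invariant condition number defined there. For $\psi_H$ and locked $T$, we obtain

$$N=\rho K+O\big(n^4\log^4n\,\log(\bar\chi_A^*+n)\big).$$

The theorem also ranks KFs simultaneously on all problems.

**Corollary 4.9.** Fix $\theta$ and $\beta$. Let $\psi$ be admissible with $\varphi(t)\ge c_0t^{-p}$ for $t\ge1$, for some $c_0>0$ and $p\ge0$. For all sufficiently large $\tau_0$, we have $\rho(\psi_H)<\rho(\psi)$. For such $\tau_0$ and small $\eta$, the safeguarded algorithm takes fewer steps with $\psi_H$ than with $\psi$ on every problem, once $\epsilon$ is small enough.

*Proof.* For large $\tau_0$, both KFs satisfy (A) and have $a=\Theta(\tau_0)$. For $\psi_H$ we have $q(a)=O(e^{-2\sqrt a})$. For $\psi$ we have $q(Ra)\ge c_0(Ra)^{-(p+1)/2}$. Apply (8) and Corollary 4.8. ∎

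The tail hypothesis covers all the other examples listed after Definition 2.1, each with a fixed value of $p$.

### 4.5. The practical step without safeguard

Now suppose that the step $\alpha_p$ is always taken. We need a stronger scalar condition: there are numbers $a_0<b_1\le b_2<a$ such that

$$F>b_1\ \text{on }(0,\infty),\qquad F'>0\ \text{on }[b_2,\infty),\qquad wF(w)<ab_1\ \text{on }[b_1,b_2].\tag{B}$$

This condition implies (A).

**Theorem 4.10.** Let $\psi$ be admissible and let (B) hold. Suppose the problem has an optimal basis $B$ with $x_i^*>0$ for $i\in B$ and $s_i^*>0$ for $i\notin B$. If every inner loop of the algorithm without safeguard terminates, then $N/K\to\rho$ as $\epsilon\to0$. If $T$ is also locked, then $N=\rho K+O(1)$, with a constant that may depend on the problem and the starting point.

*Proof.* Constants in this proof may depend on the problem. Let $w$ range over a fixed compact subset of the positive orthant, and let $\mu\to0$.

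By (2), the nonbasic $x_i$ and the basic $s_i$ are $O(\mu)$. Since $A_B$ is nonsingular, $(x,s)=(x^*,s^*)+O(\mu)$. The relative directions are bounded, so the nonbasic $\Delta x_i$ and the basic $\Delta s_i$ are $O(\mu)$. The feasibility equations then give $\Delta x,\Delta s=O(\mu)$.

Thus the two relative changes in coordinate $i$ are $O(\mu)$ and $q_i-1+O(\mu)$. For small $\mu$ it follows that

$$\alpha_p=\beta,\qquad w_{+,i}=F(w_i)+O(\mu).\tag{16}$$

Choose an interval $[w_L,w_U]$, with $w_L<b_1$ and $w_U>\max_{[w_L,1]}F$, that contains all coordinates of $w$ and $Rw$ whenever $\Psi\le\tau$. The function $F$ maps this interval into a compact subset of $(b_1,w_U)$. Apply (16) inductively from the end of a sufficiently late outer iteration. After one Newton step, all coordinates stay in $[b_1,w_U]$.

At each later Newton step, $w_{\max}>a$. Put $\Omega=\log(w_{\max}/w_{\min})$, and consider two coordinates $w_i\le w_j$.

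- If $F(w_i)\le F(w_j)$, then $\log(F(w_j)/F(w_i))\le(1-c)\Omega$, because $wF'/F\le1-c$ on $[b_1,w_U]$.
- Otherwise $w_i<b_2$, and (B) gives $F(w_i)/F(w_j)\le e^{-c}a/w_i\le e^{\Omega-c}$.

Since $\Omega$ is bounded, both cases give $\Omega_+\le(1-c)\Omega+O(\mu)$, with a possibly smaller $c$. There are infinitely many Newton steps, so $\Omega\to0$.

By (6) and (16), the sequence of means is eventually a $z$-orbit, for every $z>1$. Lemma 3.3 completes the proof. ∎

## 5. Comparison with numerical tests

The experiments of [4] use $\beta=0.9$ and $\tau=n$.

**Proposition 5.1.** For $\beta=0.9$ and $\tau_0=1$, both $\psi_c$ and $\psi_H$ satisfy (B), and hence (A). If also $\theta=0.9$, then the map of $\psi_c$ is locked, and

$$\rho(\psi_c)=\tfrac54,\qquad 1<\rho(\psi_H)<1.001.$$

*Proof.* For $\psi_c$ we have $F(w)=0.1w+0.9$, $a_0<0.9$ and $4.1<a<4.6$. Thus (B) holds with $b_1=b_2=0.9$. For $R=10$, the cycle

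$$1.4\to14\to2.3\to23\to3.2\to32\to4.1\to41\to5\to1.4$$

avoids $a$ and has four updates and five Newton moves.

For $\psi_H$, with $t=\sqrt w$,

$$(\log G)'(w)=-\frac12\left(\frac{2\coth t}{t}-\frac1{t^2}+\frac1{t\sinh^2t}\right).$$

Since $t\coth t>1$, the bracket is positive and decreasing. Hence $G$ is decreasing and convex, and $F$ is convex. Direct evaluation gives

$$\psi_H(0.7)<0.31,\qquad\psi_H(1.9)<0.99,\qquad\psi_H(2)>1.16,\qquad 0.007<F'(3.24)<0.008,$$

$$G(0.49)<2.37,\qquad0.2221<G(3.24)<0.2222,\qquad G(30.25)<3.75\cdot10^{-4}.$$

Thus $a_0<0.49$ and $3.61<a<4$. Take $b_1=0.49$ and $b_2=3.24$. Convexity gives $F'>0$ on $[b_2,\infty)$, and the tangent at $b_2$ shows that $F>b_1$. The chords through $(1,1)$ give

$$wF(w)\le\begin{cases}w(3.32-2.32w)<1.2,& b_1\le w\le1,\\ w(1.2125-0.2125w)<1.73,&1\le w\le b_2.\end{cases}$$

Since $ab_1>1.76$, condition (B) holds.

Let $R=10$. In $J$, every update is followed by a Newton move, and the pair sends $w$ to $w+0.9G(10w)$. The increment is always below $0.2$, and it is below $3.4\cdot10^{-4}$ once $w\ge3.025$.

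An extra Newton move occurs only when the result exceeds $a$, and it brings $w$ below $1$. Between two extra moves, $w$ must therefore climb from below $3.225$ to above $3.61$ by the small increments. This takes more than $1100$ updates, so $\rho<1.001$. The lower bound is (8). ∎

Table 1 compares the scalar map with the variable-size test of [4, Table 3], where $n=2m$, $\epsilon=10^{-8}$ and initially $\bar w=1$. We iterate $T$ from $w=1$ through $K$ outer iterations. In the range of the table, this gives the following numbers of Newton moves:

- for $\theta=0.9$: $K+\lfloor K/4\rfloor$ with $\psi_c$, and $K$ with $\psi_H$;
- for $\theta=0.99$: $2K+\lfloor K/4\rfloor$ with $\psi_c$, and $2K$ with $\psi_H$.

**Table 1.** Newton moves of $T$ / inner iterations reported in [4].

| $\theta$ | $m$ | 5 | 25 | 50 | 100 | 200 | 400 | 1000 |
|---|---|---|---|---|---|---|---|---|
| 0.9 | $K$ | 9* | 10 | 10* | 11 | 11 | 11 | 12 |
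| | $\psi_c$ | 11/11 | 12/12 | 12/12 | 13/13 | 13/13 | 13/13 | 15/15 |
| | $\psi_H$ | 9/9 | 10/10 | 10/10 | 11/11 | 11/11 | 11/11 | 12/12 |
| 0.99 | $K$ | 5 | 5 | 6* | 6 | 6 | 6 | 6 |
| | $\psi_c$ | 11/11 | 11/11 | 13/13 | 13/13 | 13/13 | 13/13 | 13/13 |
| | $\psi_H$ | 10/10 | 10/10 | 12/12 | 12/12 | 12/12 | 12/12 | 12/12 |

In the starred cases $n\mu$ meets $\epsilon$ exactly, so rounding decides the stopping test. We used the value of $K$ given by double precision, in which $1-0.9$ falls below $0.1$ and $1-0.99$ exceeds $0.01$.

All 28 entries agree. This is closer than the error term of Theorem 4.7 guarantees, so it illustrates the theorem and is not a consequence of it. We omit the tests of [4] with $\theta\le0.7$. Their counts suggest that a step was taken after every update, even when $\Psi\le\tau$, which is a different loop from the one analyzed here.

## 6. Conclusions and remarks

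For the safeguarded algorithm under condition (A), the long-run cost of a barrier update is a number $\rho$ that is the same for all LO problems. The singularity of the KF, which governs the usual complexity bounds, affects only the additive error. The leading term is decided by the KF to the right of $1$. This explains how a KF with a rapidly decaying barrier derivative can outperform one with a better worst-case bound.

The result has three limitations. The additive term can dominate at moderate accuracy, and we have not optimized its constants. For $\psi_H$ at exactly $\tau=n$ we have not checked that $T$ is locked, so there we obtain (14) for every $\delta>0$ but do not claim it for $\delta=0$. Finally, without the safeguard we assume both nondegeneracy and termination of the inner loops.
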